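\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eop}{\hfill$\square$}
\newcommand{\pf}[1]{\medskip\noindent\underline{\textbf{#1}}}

\title{Stable Coalitions in Congestion Games:\\ Exact Conditions under Equi-divisible Congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers $N$ identical players who form coalitions and compete for $N$ parallel links, the reward of each link being split equally among its users. A deviating coalition anticipates its worst Nash equilibrium (NE) over all arrangements of the outsiders. Sultana and Kavitha introduced this game and gave sufficient conditions for partitions to be unstable. We obtain conditions that are necessary and sufficient.

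The results are: a) the anticipated worth of every coalition equals an explicit constrained min-max value, computable in polynomial time; b) the grand coalition is stable exactly when the communication cost is at most an explicit threshold; and c) at zero communication cost, any other partition is stable exactly when its largest coalition reaches an explicit size. Parts a) and b) hold when the link rewards are distinct and every partition has a pure NE. They also hold, with ties allowed, when the second largest reward is at most six times the second smallest and the game of one player against all the others has a pure NE. Part c) holds for all positive rewards.
\end{abstract}

\section{Introduction}

Users of a congested system can avoid collisions by choosing their resources jointly. Whether such a group survives depends on what its members could earn in other groups, and this depends in turn on how the remaining users regroup. The natural model is thus a partition form game \cite{TL}.

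Sultana and Kavitha \cite{SK} study this question for atomic players on parallel links, with a communication cost and pessimal anticipation. Their Theorem~3 concerns equi-divisible congestion, with rewards $\mu_1\ge\dots\ge\mu_N$ of mean $\bar\mu$, and assumes a pure NE in every partition. It shows that the grand coalition (GC) is unstable if
\begin{equation}\label{eq:old}
\mu_N<\mu_1/2<\bar\mu-\mu_N .
\end{equation}
It also gives two sufficient conditions for GC to block a partition with many coalitions. It does not certify any partition as stable, and the stable partitions outside severe congestion are explored numerically for $N=5$. The obstacle is the anticipated worth, a minimum over all partitions of the outsiders and all NEs of each.

Pure NEs for a fixed partition of a congestion game are studied in \cite{HTW,FKS,KS}; they need not exist even on parallel links \cite{KS}. Closer to our question, \cite{BPJ,BO} study the cores of congestion and routing games in which the outsiders may be malicious, in the tradition of the $\alpha$- and $\beta$-values of \cite{AP}. There the outsiders need not be in equilibrium. Pessimistic anticipation over equilibria is analysed in \cite{FY} for a common pool resource.

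Our main step connects these two kinds of anticipation, under the assumptions listed in the abstract. \textit{Suitably grouped selfish outsiders hurt a coalition exactly as much as malicious outsiders who must keep an explicit number of players on the best link} (Theorem~\ref{thm:worth}). This gives an exact stability test at every communication cost, and replaces \eqref{eq:old} by a necessary and sufficient condition (Theorem~\ref{thm:beta}). The proof of \eqref{eq:old} uses a coalition of size $N-1$; we show that smaller coalitions can block GC when that one cannot.

At zero communication cost we classify all the other partitions, for arbitrary rewards (Theorem~\ref{thm:zero}). Their stability depends only on the size of the largest coalition, and is monotone in that size.

\section{Model and Preliminaries}

We use the equi-divisible model of \cite{SK}. There are $N\ge2$ players and $N$ links, with rewards $\mu_1\ge\dots\ge\mu_N>0$ and $S:=\sum_a\mu_a$. Each player uses one link. If $n_a$ players use link $a$, each of them earns $\mu_a/n_a$. A coalition $\C$ chooses the links of its members to maximize their total earnings, and pays $(|\C|-1)\beta$ for communication, where $\beta\ge0$.

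Each partition $\P$ thus defines a game among its coalitions. NE always means pure NE, and the NEs do not depend on $\beta$. We denote a partition by its list of sizes, e.g., $[N-1,1]$.

\subsection{Blocking and stability}

The \textit{anticipated worth} $\underline\nu_{\C}$ is the least net utility of $\C$ over all NEs of all partitions containing $\C$. Partitions without an NE do not enter this minimum.

A partition together with one of its NEs (a P-NE pair) is \textit{stable} if each coalition can divide its net utility into payoffs $\psi_i\ge0$ so that
\[
\psi(\C):=\sum_{i\in\C}\psi_i\ge\underline\nu_{\C}\quad\mbox{for every }\C\notin\P .
\]
A coalition violating this inequality \textit{blocks}. A partition is stable if one of its P-NE pairs is. The \textit{fair} payoffs divide the net utility equally within each coalition.

\subsection{Notations}

For a coalition $\C$ of size $k<N$, let $j:=N-k$ be the number of outsiders. Let $x_a$ and $y_a$ count the members and the outsiders on link $a$. Write $n_a=x_a+y_a$ and $|y|=\sum_ay_a$, and let $e_a$ be the unit vectors. Put $f(p,q)=p/(p+q)$ with $f(0,0)=0$, and
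\[
U(x,y)=\sum_a\mu_af(x_a,y_a),\qquad V_k(y)=\max_{|x|=k}U(x,y).
\]
A maximizing $x$ is a best response (BR). Against $q$ opponents on link $a$, the $p$-th member adds the \textit{marginal} $\mu_a\Delta(p,q)$, where $\Delta(1,0)=1$ and otherwise
\[
\Delta(p,q)=\frac{q}{(p+q)(p+q-1)} .
\]

\section{Anticipated worth of a coalition}

We work under either of the following assumptions.

\smallskip\noindent
\textbf{A.1} The rewards are distinct and every partition has an NE.

\noindent
\textbf{A.2} $\mu_2\le6\mu_{N-1}$ and the partition $[N-1,1]$ has an NE.

\smallskip
The first is the setting of \cite[Theorem 3]{SK} without ties. The second allows ties and places no upper bound on $\mu_1$.

Fix $k<N$. For $s\ge1$, let $\xi_k(s)$ be the largest $p\in\{2,\dots,k\}$ satisfying
\begin{equation}\label{eq:xi}
\mu_1\Delta(p,s)\ge\mu_{k-p+2},
\end{equation}
and let $\xi_k(s)=1$ if there is none. Call $s$ \textit{deficient} if
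\begin{equation}\label{eq:def}
s<j,\quad \xi_k(s)>s,\quad \mu_1\Delta(s+1,\xi_k(s))>\frac{\mu_{j-s+1}}2 .
\end{equation}
To interpret this, put $s$ outsiders on link 1 and one on each of links $2,\dots,j-s+1$. If the last of them shares its link with $\C$, then \eqref{eq:def} says that it prefers link 1, even when all the outsiders there are its partners.

Let $s_k\le j$ be the least $s\ge1$ that is not deficient. Define $w_0=0$, $w_N=S$ and, for $1\le k<N$,
\begin{equation}\label{eq:w}
w_k:=\min\{V_k(y):\ |y|=N-k,\ y_1\ge s_k\}.
\end{equation}
All proofs are in the Appendix.

\begin{thm}\label{thm:worth}
Assume A.1 or A.2. Then every coalition $\C$ of size $k$ has $\underline\nu_{\C}=w_k-(k-1)\beta$. \eop
\end{thm}

\noindent\textbf{Remarks:} (1) The value $w_k$ is found by sorting. For $\lambda>0$ define
\begin{align*}
g_a(q)&=\max_{p\in\mathbb Z_{\ge0}}\{\mu_af(p,q)-\lambda p\},\\
h_a(q)&=g_a(q-1)-g_a(q).
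\end{align*}
We call $h_a(q)$ the \textit{harm} of the $q$-th outsider on link $a$. Let $H_k(\lambda)$ be the sum of $h_1(1),\dots,h_1(s_k)$ and of the $j-s_k$ largest remaining harms. Then
\begin{equation}\label{eq:sort}
w_k=\min_\lambda\Big\{k\lambda+\sum_a(\mu_a-\lambda)^+-H_k(\lambda)\Big\},
\end{equation}
where $\lambda$ ranges over the $O(N^3)$ positive marginals with $p+q\le N$. This takes polynomial time.

(2) The constraint $y_1\ge s_k$ cannot be dropped; see Section~\ref{sec:num}. It is inactive when $s_k=1$, because $h_1(1)$ is the largest harm.

\section{Stability with communication cost}

\begin{thm}\label{thm:beta}
Assume A.1 or A.2, and let $\beta\ge0$.\\
i) A P-NE pair is stable if and only if, for every $1\le k\le N$, its $k$ smallest fair payoffs sum to at least $w_k-(k-1)\beta$.\\
ii) GC is stable if and only if
\[
\beta\le\bar\beta:=\min_{1\le k<N}\frac{kS-Nw_k}{N-k}.
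\]
In particular, GC is unstable for all $\beta\ge0$ exactly when $w_k>k\bar\mu$ for some $k$. \eop
\end{thm}

\noindent\textbf{Remarks:} (1) It is shown in \cite{SK} that the costs at which a P-NE pair is stable form an interval, described in terms of the anticipated worths. Theorem~\ref{thm:beta} expresses this interval in terms of the rewards.

(2) The test \eqref{eq:old} comes from the single term $k=N-1$, since $w_{N-1}=V_{N-1}(e_1)\ge S-\mu_1/2-\mu_N$. This deduction needs neither A.1 nor A.2: a coalition earns at least $\min_yV_k(y)$ in any NE, and $s_{N-1}=1$.

\section{Stable Partitions at zero cost}

Define the set of links
\[
\W:=\{a:\ \mu_1/2\le\mu_a\le2\mu_N\}.
\]
For $\max\{1,N-|\W|\}\le l\le N$, remove the $N-l$ best links of $\W$, and let $\alpha_l$ be the mean reward of the $l$ links that remain.

\begin{thm}\label{thm:zero}
Let $\beta=0$, and let the positive rewards be arbitrary. Consider a partition $\P$ whose largest coalition has size $l<N$.\\
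i) $\P$ has an NE that is not blocked by GC if and only if $l\ge N-|\W|$.\\
ii) $\P$ is stable if and only if $l\ge N-|\W|$ and
\begin{equation}\label{eq:alpha}
i\,\alpha_l\le S-w_{N-i}\quad\mbox{for }1\le i\le l .
\end{equation}
Condition \eqref{eq:alpha} always holds when $\alpha_l\le2\mu_N$.\\
iii) If $\P$ is stable, then so is every partition having a coalition of size at least $l$, including GC. \eop
\end{thm}

\noindent\textbf{Remarks:} (1) Part (i) contains parts (ii) and (iii) of \cite[Theorem 3]{SK}. Indeed $N-l\ge|\P|-1$, while $\mu_1/2>\mu_k$ gives $|\W|\le k-2$, and $\mu_k/2>\mu_N$ gives $|\W|\le N-k-1$.

(2) If $\mu_1\le2\mu_N$, part (ii) shows that every partition is stable. This agrees with the severe congestion result of \cite{SK}.

(3) By part (iii), a stable partition exists at $\beta=0$ exactly when GC is stable. Under A.1 or A.2, this means $\bar\beta\ge0$.

\section{Numerical Examples}\label{sec:num}

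\textit{Blocking by a smaller coalition.} Let $\mu=(6,4,4,4,4,4,4,1,1)$, so that $\bar\mu=32/9$. Here A.2 holds and \eqref{eq:old} fails. Eight players cannot block the fair payoffs of GC at $\beta=0$, since $w_8=28<8\bar\mu$. Seven can, since $w_7=25>7\bar\mu$. Thus GC is never stable, and no partition is stable at $\beta=0$.

\textit{Need for the constraint.} Let $\mu=(55,18,5,5,5,5)$, which satisfies A.2, and let $k=4$. Then $\xi_4(1)=2$ and $55/6>18/2$, so $s_4=2$ and $w_4=V_4(2e_1)=51$. Malicious outsiders could enforce the smaller value $V_4(e_1+e_2)=152/3$.

\textit{The first case study of \cite{SK}.} Let $\mu=(\mu_1,.52,.5,.45,.3)$ and $\beta=0$. For $\mu_1$ in $[.52,.6]$, $(.6,.9]$, $(.9,1]$ and $(1,1.04]$, a partition is stable exactly when $l$ is at least $1$, $2$, $3$ and $4$ respectively. For larger $\mu_1$, only GC can be stable.

This differs from the numerical report in \cite{SK} at $\mu_1=.95$, where $[3,1,1]$ is listed as never stable. The case can be checked by hand. Placing the singletons on links 2 and 3 and the triple on the other links is an NE. Its fair payoffs are $.5$, $.52$ and three times $1.7/3$, while $(w_1,\dots,w_4)=(.45,.925,1.425,1.945)$.

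\section*{Conclusions}

Under A.1 or A.2, pessimal anticipation with equi-divisible congestion reduces to the sorting formula \eqref{eq:sort}. This decides the stability of GC, and of any given P-NE pair, at every communication cost. At zero cost, the other partitions are classified for all rewards.

Within the setting of \cite[Theorem 3]{SK}, the one case not settled at zero cost is the stability of GC when some rewards are tied and $\mu_2>6\mu_{N-1}$. At positive cost we do not determine which NE is most favourable to a given partition.

\section{Appendix}

We first collect facts about marginals and harms. Lemma~\ref{lem:group} groups the outsiders into an equilibrium. Lemmas~\ref{lem:low} and~\ref{lem:up} prove the two halves of Theorem~\ref{thm:worth} for a class of regular profiles, and Lemma~\ref{lem:reg} shows that this class suffices under A.1. We take $\beta=0$ in the lemmas. An ``NE $(x,y)$'' is an NE of some partition containing $\C$.

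\subsection{Marginals, prices and harms}

The first four facts below follow by direct computation. The fifth follows by applying D3 repeatedly and then D2.

\begin{itemize}
\item[D1.] $\Delta(p,q)\le1/(p+q)$. Also $\Delta(p,q)$ is non-increasing in $p$, strictly so if $q\ge1$.
\item[D2.] $\Delta(p,q)$ is non-increasing in $q$ on $q\ge p-1$. For $p\ge2$ it is non-decreasing on $q\le p$, with maximum $\Delta(p,p-1)=\Delta(p,p)=1/(4p-2)$.
\item[D3.] $\Delta(p,q)\le\Delta(p-1,q+1)$ for $p\ge2$.
\item[D4.] $f(p,q)-f(p,q+1)=\Delta(q+1,p)$ for $p\ge1$. For $p+q\ge1$, $\Delta(p+1,q)+\Delta(q+1,p)=1/(p+q+1)$.
\item[D5.] If $p\ge q$, $q'\ge q$ and $p'+q'\ge p+q$, then $\Delta(q'+1,p')\le\Delta(q+1,p)$.
\end{itemize}

Call $p$ a \textit{$\lambda$-reply} to $q$ on link $a$ if it attains $g_a(q)$. Equivalently, $\mu_a\Delta(p+1,q)\le\lambda$, and either $p=0$ or $\mu_a\Delta(p,q)\ge\lambda$.

We use the standard multiplier description of separable concave allocation (see \cite{IK}). By D1, a BR selects the $k$ largest marginals. Hence $x$ is a BR if and only if, for some $\lambda$, each $x_a$ is a $\lambda$-reply to $y_a$. We call $\lambda$ a \textit{price} of $y$. The prices are the numbers between the $(k+1)$-th and the $k$-th largest marginals. They are positive, and each of them works for every BR. An empty link has $\mu_a\le\lambda$, a link used by $\C$ has $\mu_a/n_a\ge\lambda$, and $y_a=0$ forces $x_a\le1$. Moreover,
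\[
V_k(y)\le\Phi(y,\lambda):=k\lambda+\sum_ag_a(y_a),
\]
with equality exactly when $\lambda$ is a price of $y$.

Each $g_a$ is a maximum of convex non-increasing functions. So $h_a(q)$ is non-negative and non-increasing in $q$. Minimizing $\Phi$ first over $y$ and then over $\lambda$ gives \eqref{eq:sort}.

Every NE $(x,y)$ satisfies
\begin{equation}\label{eq:E}
\mu_a/n_a\ge\mu_b\Delta(y_b+1,x_b)\quad\mbox{if }y_a\ge1,\ b\ne a .
\end{equation}
Indeed, a coalition moving one outsider from $a$ to $b$ loses at most the left side by D1, and gains at least the right side by D3.

Let $y^*$ be a minimizer in \eqref{eq:w} with the largest first coordinate, and let $\lambda$ be any of its prices. Then $y^*$ minimizes $\Phi(\cdot,\lambda)$ under the constraints of \eqref{eq:w}, and any other such minimizer also attains $w_k$. Hence
\begin{equation}\label{eq:O}
h_a(y^*_a)\ge h_b(y^*_b+1)
\end{equation}
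whenever $y_a^*\ge1$ and either $a\ge2$ or $y_1^*>s_k$. The inequality is strict if $a\ge2$ and $b=1$.

\begin{lemma}\label{lem:harm}
Let $p$ be a $\lambda$-reply to $q$ on a link with reward $\mu$.\\
i) If $p\ge1$, then $h(q+1)\le\mu\Delta(q+1,p)$. If also $q\ge1$, then $h(q)\ge\mu\Delta(q,p)$.\\
ii) If $q\ge1$ and $p\le q$, then
\[
h(q)=\max\Big\{\mu[f(p,q-1)-f(p,q)],\ \frac{\mu}{p+q}-\lambda\Big\}.
\]
If $p<q$, this is at most $\lambda$.\\
iii) If $q\ge1$ and $\mu/(4q-2)\ge\lambda$, then $h(q)\ge\lambda$.\\
iv) $h(1)$ is zero for $\mu\le\lambda$ and strictly increasing in $\mu\ge\lambda$.\\
v) If $\mu\le6\lambda$, then $g(q)=(\mu/(q+1)-\lambda)^+$. Hence $h(1)=\min\{\mu/2,(\mu-\lambda)^+\}$, and $h(q)\le\lambda$ for $q\ge2$.
\end{lemma}

\noindent\textbf{Proof:} i) Use $p$ against $q\pm1$ and apply D4.

ii) By D2 and D3, either $p$ or $p+1$ is a $\lambda$-reply to $q-1$. This gives the formula. Let $p<q$ and $m=p+q$. We have $\mu q\le\lambda m(m+1)$, $p(m+1)\le q(m-1)$ and $m+1\le2q$. These bound both terms by $\lambda$.

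iii) Some reply $p'$ to $q$ has $p'\ge q$. By (i), $h(q)\ge\mu\Delta(q,p')\ge\mu\Delta(p',q)\ge\lambda$.

iv) For $\mu\le\lambda$ we have $g\equiv0$. Otherwise $h(1)=\min_{p'\ge0}\{\mu/(p'+1)+(p'-1)\lambda\}$.

v) By D2, second marginals are at most $\mu/6\le\lambda$. \eop

\medskip
Put $\lambda^*=\mu_2/6$. Call $y$ \textit{regular} if it has a price $\lambda\ge\lambda^*$ and a BR with $x_a\le1$ for all $a\ge2$. Define
\begin{align*}
X(s)&=\#\{p\ge1:\mu_1\Delta(p,s)\ge\lambda^*\},\\
Z(y)&=X(y_1)+y_1+\sum_{a\ge2}\big(y_a+1_{\{\mu_a\ge(y_a+1)\lambda^*\}}\big).
\end{align*}
Second marginals on links $a\ge2$ are at most $\lambda^*$. Therefore \textit{$y$ is regular if and only if $Z(y)\ge N$}. A link with $\mu_a\ge\lambda^*$ contributes at least 1 to $Z(y)$. It contributes at least 2 if $y_a\ge1$ and $\mu_a\ge2\lambda^*$.

\begin{lemma}\label{lem:xi}
i) The deficient numbers are $1,\dots,s_k-1$.\\
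ii) Let $x$ be a BR to $y$ and let $s\ge\max\{y_1,1\}$. If at most $s-y_1$ of the links $a\ge2$ are used by outsiders only, then $\xi_k(s)+s\ge n_1$.\\
iii) If $s_k\ge2$ and $\lambda$ is a price of a regular $y$, then $\mu_1/(4s_k-2)\ge\lambda$.
\end{lemma}

\noindent\textbf{Proof:} Note that \eqref{eq:xi} holds for all $2\le p\le\xi_k(s)$.

i) Let $s\ge1$ and let $s+1$ be deficient. Then $\mu_1/(4s+6)\ge\mu_{k-s}$. So $\mu_1/(4s+2)\ge\mu_{k-s+1}$, i.e., $\xi_k(s)>s$. By D3, $\xi_k(s+1)\ge\xi_k(s)-1$. Now D5 and $\mu_{j-s}\ge\mu_{j-s+1}$ show that $s$ is deficient.

ii) Let $p=n_1-s$; we may assume $p\ge2$. At most $k-p$ of the links $a\ge2$ are used, so one of $2,\dots,k-p+2$ is empty. For a price $\lambda$, D3 gives
\[
\mu_{k-p+2}\le\lambda\le\mu_1\Delta(x_1,y_1)\le\mu_1\Delta(p,s).
\]

iii) Take a BR with $x_a\le1$ for $a\ge2$, and let $s=s_k-1$. If $x_1>s$, then $\lambda\le\mu_1\Delta(s+1,y_1)\le\mu_1/(4s+2)$. Otherwise $\C$ uses at least $k-s\ge1$ of the links $a\ge2$. Then $\lambda\le\mu_{k-s+1}\le\mu_1/(4s+2)$, because $\xi_k(s)>s$. \eop

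\subsection{Grouping the outsiders}

\begin{lemma}\label{lem:group}
Let $x$ be a BR to $y$ with price $\lambda$. Suppose that each link has either $x_a\le y_a$, or $y_a=0$ and $\mu_a\le6\lambda$. Suppose that some $\eta>0$ satisfies $h_a(y_a+1)\le\eta$ for all $a$, and $h_a(y_a)\ge\eta$ whenever $y_a\ge1$. Then $(x,y)$ is an NE for some partition of the outsiders.
\end{lemma}

\noindent\textbf{Proof:} Let $T=\lfloor\lambda/\eta\rfloor$, $\sigma=(T+1)\eta$ and $\theta=\lambda+\eta$. We form $T$ coalitions with price $\lambda$, one coalition with price $\sigma$, and singletons with price $\theta$. Empty coalitions are discarded. Each price so assigned is at least $\max\{\lambda,\eta\}$. It suffices to divide the outsiders on each link so that every coalition, present there or not, plays a reply at its own price. Fix a link and drop its index.

\textit{Case $y=0$.} A newcomer gains $\mu\le\lambda$ if $x=0$. If $x=1$, it gains $\mu/2\le\max\{\lambda,\eta\}$ by Lemma~\ref{lem:harm}(v).

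\textit{Case $x=0<y$.} A newcomer gains $\mu/(n+1)\le\lambda$. Lemma~\ref{lem:harm}(ii) gives $\mu/n\ge\theta$, so these outsiders can be singletons.

\textit{Case $1\le x\le y$.} Put $c=\mu/(n(n-1))$ and $c'=\mu/(n(n+1))$, so that $c'y\le\lambda\le cy$. Holding $z$ of the $n$ places is a reply at price $\tau$ exactly when $z^-(\tau)\le z\le z^+(\tau)$, where, over the integers,
\begin{align*}
z^-(\tau)&=\min\{z\ge0: c'(n-z)\le\tau\},\\
z^+(\tau)&=\max\{z\ge0: z=0\mbox{ or }c(n-z)\ge\tau\}.
\end{align*}
We have
\begin{equation}\label{eq:overlap}
c'(r+1)\le cr\quad\mbox{whenever }2r\ge n-1 .
\end{equation}
For $\tau\ge\lambda$ we have $z^-(\tau)\le x\le n/2$, and so \eqref{eq:overlap} gives $z^-(\tau)\le z^+(\tau)$. We claim that
\begin{equation}\label{eq:claim}
c'n\le\theta\quad\mbox{and}\quad Tz^-(\lambda)+z^-(\sigma)\le y .
\end{equation}

Suppose first that $c'(y+1)>\lambda$. By D2, $x$ is also a $\lambda$-reply to $y+1$, so $c'x=h(y+1)\le\eta$. This gives $c'n\le\theta$. Also $c'Tx\le\lambda<c'(y+1)$, so $Tx\le y$. Finally $c'(T+1)x\le\sigma$ gives $z^-(\sigma)\le y-Tx$.

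Suppose next that $c'(y+1)\le\lambda$. Then $z^-(\lambda)\le x-1$, and by D3, $x-1$ is a $\lambda$-reply to $y+1$. So $\mu/n-\lambda=h(y+1)\le\eta$. This gives $c'n\le\theta$ and $c(x-1)=\mu/n-cy\le\eta$. Hence $cT(x-1)\le\lambda\le cy$, i.e., $T(x-1)\le y$. Put $r=(T+1)(x-1)$. If $r\le y$, then $c'(r+1)\le\lambda\le\sigma$. If $r>y$, then $c'(r+1)\le cr\le\sigma$ by \eqref{eq:overlap}. In both cases $z^-(\sigma)\le y-T(x-1)$. This proves \eqref{eq:claim}.

By \eqref{eq:claim}, absence from this link is a reply for the singletons on other links. If $\mu/n\ge\theta$, give each of the $T+1$ coalitions its $z^-$, and make the remaining outsiders singletons.

If $\mu/n<\theta$, Lemma~\ref{lem:harm}(ii) gives $cx\ge\eta$. Then $z^+(\lambda)\ge x$, and $c(T+1)x\ge\sigma$ gives $z^+(\sigma)\ge y-Tx$. The $T+1$ integer intervals thus have lower ends summing to at most $y$ and upper ends summing to at least $y$. Choose one point from each, with sum $y$. \eop

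\subsection{The two bounds}

\begin{lemma}\label{lem:low}
If $(x,y)$ is an NE and $y$ is regular, then $U(x,y)\ge w_k$.
\end{lemma}

\noindent\textbf{Proof:} Take a price $\lambda\ge\lambda^*$. It suffices to move outsiders to link 1 until $y_1\ge s_k$, without increasing $\Phi(\cdot,\lambda)$. If $s_k=1$, this is possible because $h_1(1)$ is the largest harm. So let $s_k\ge2$ and $y_1<s_k$. By Lemmas~\ref{lem:xi}(iii) and~\ref{lem:harm}(iii), $h_1(q)\ge\lambda$ for $q\le s_k$. Also $x_1\ge y_1$, since $\mu_1/(4y_1-2)>\lambda$ if $y_1\ge1$.

Let $t$ count the links $a\ge2$ with $y_a\ge1$ and $n_a\ge2$. Keep the first outsider on each of them. The other $j-y_1-t$ outsiders off link 1 have harm at most $\lambda$, by Lemma~\ref{lem:harm}(ii) and (v). So we are done if $j-t\ge s_k$.

Otherwise $t\ge1$, and $s=\max\{1,j-t\}$ is deficient. Each link $a\ge2$ used by outsiders only carries one of those $j-y_1-t$ outsiders. Hence $\xi_k(s)+s\ge n_1$ by Lemma~\ref{lem:xi}(ii). One of the $t$ links has reward at most $\mu_{t+1}$. By D5 and \eqref{eq:E},
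\[
\mu_1\Delta(s+1,\xi_k(s))\le\mu_1\Delta(y_1+1,x_1)\le\frac{\mu_{t+1}}2 .
\]
Since $t\ge j-s$, this contradicts \eqref{eq:def}. \eop

\begin{lemma}\label{lem:up}
If $y^*$ is regular and $[N-1,1]$ has an NE, then $\C$ earns $w_k$ in some NE.
\end{lemma}

\noindent\textbf{Proof:} Write $y=y^*$ and $s=y_1\ge1$. Take a price $\lambda\ge\lambda^*$. Among the BRs with $x_a\le1$ for $a\ge2$, take one with the least $x_1$.

\smallskip\noindent\textbf{Case 1: $x_1\le s$.}
We first show that \eqref{eq:O} holds for $a=1$. This is known for $s>s_k$, and it is clear for $s=1$. Let $s=s_k\ge2$. By Lemma~\ref{lem:xi}(iii) and $x_1\le s$, the number $s$ is a $\lambda$-reply to $s$ on link 1. Lemma~\ref{lem:harm}(i), D2 and the deficiency of $s-1$ then give
\[
h_1(s)\ge\frac{\mu_1}{4s-2}\ge\max\Big\{\lambda,\frac{\mu_{j-s+2}}2\Big\}.
\]
By Lemma~\ref{lem:harm}(v), at most $j-s$ harms on links $a\ge2$ exceed the right side. If some $h_b(y_b+1)$ with $b\ge2$ exceeded it, then by \eqref{eq:O} so would the harms of all $j-s$ outsiders off link 1. This is one too many.

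Hence $\eta:=\min\{h_a(y_a):y_a\ge1\}$ is at least every $h_b(y_b+1)$. If $\eta>0$, apply Lemma~\ref{lem:group}.

Let $\eta=0$. Each $g_b$ decreases strictly while it is positive. So $g_b(y_b)=0$, i.e., $\mu_b/(y_b+1)\le\lambda$, for all $b$, and $w_k=k\lambda$. While some link $a$ has $y_a>\mu_a/\lambda$, move an outsider from it to a link $b$ used by a BR of $\C$; such a link has $y_b+1=\mu_b/\lambda$. All the values $g_b(y_b)$ remain zero. The constraint $y_1\ge s_k$ is preserved, because $\mu_1\ge s_k\lambda$ (by Lemma~\ref{lem:xi}(iii) if $s_k\ge2$). So $y$ remains a minimizer with price $\lambda$.

The process stops, since $\sum_a(y_a-\lfloor\mu_a/\lambda\rfloor)^+$ decreases. Against a BR of $\C$, each outsider then earns at least $\lambda$, and would earn at most $\lambda$ elsewhere. This is an NE with singleton outsiders.

\smallskip\noindent\textbf{Case 2: $x_1>s$.}
Here $\mu_1/(4s+2)\ge\lambda$, so $h_1(s+1)\ge\lambda$. By the strict form of \eqref{eq:O}, every outsider off link 1 has harm above $\lambda$. By Lemma~\ref{lem:harm}(v), its link has $y_a=1$ and $\mu_a>2\lambda$, and hence $x_a=1$. By \eqref{eq:O}, after relabelling equal links, these links are $2,\dots,d$, where $d=j-s+1<N$. Also
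\[
\mu_1/n_1=\mu_1\Delta(x_1,s)(n_1-1)/s\ge\lambda(n_1-1)/s\ge2\lambda .
\]

\textit{Step 1:} We show that
\begin{equation}\label{eq:stay}
\mu_1/n_1\ge\mu_{d+1}/2 .
\end{equation}
Suppose not. Then $4\lambda<\mu_{d+1}\le6\lambda$, and the preceding display gives $n_1\le3s$.

Let $s=1$. Then $n_1=3$ and $\mu_2/2>\mu_1/3$. At least two links are empty, and by the minimality of $x_1$ their rewards are below $\mu_1/6$. So $\mu_{N-1}<\mu_1/6$. Now consider an NE of $[N-1,1]$, with the singleton on link $a$. It earns at least $\mu_1/2$ if $a\ne1$, and at least $\mu_2/2$ if $a=1$. So either it is alone and $\mu_a>\mu_1/3$, or it has one companion and $\mu_a=\mu_1$. In both cases the next marginal of the large coalition on $a$ is at least $\mu_1/6$. But that coalition uses $N-1$ distinct links, so its price is at most $\mu_{N-1}$, a contradiction.

Let $s\ge2$. If $s>s_k$, let $p$ be a $\lambda$-reply to $s-1$ on link 1; here $p\ge1$ as $\mu_1/s>\lambda$. If $s=s_k$, let $p=\xi_k(s-1)$. In both cases
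\[
\mu_1\Delta(s,p)\ge\mu_{d+1}/2>\mu_1/n_1 .
\]
This follows from Lemma~\ref{lem:harm}(i), (v) and \eqref{eq:O} in the first case, and from \eqref{eq:def} in the second. With $m=p+s-1$,
\[
\Delta(s,p)=\frac{m-s+1}{m(m+1)}\le\frac1{m+s}.
\]
Thus $m+1\le n_1-s=x_1$, and in particular $p<x_1$. We also have $\mu_1\Delta(p+1,s-1)\le\lambda$. In the first case this holds because $p$ is a reply. In the second, the left side is below $\mu_{k-p+1}\le\mu_{k-x_1+2}$, which is at most $\lambda$ because only $k-x_1$ of the links $a\ge2$ are used. Comparing with $\lambda\le\mu_1\Delta(x_1,s)$ gives
\[
\frac12\le\frac{s-1}{s}\le\frac{m(m+1)}{n_1(n_1-1)}\le\Big(\frac{n_1-s}{n_1}\Big)^2\le\frac49 .
\]
This contradiction proves \eqref{eq:stay}.

\textit{Step 2:} If $d\ge2$, we can also arrange that
\begin{equation}\label{eq:nomove}
\mu_1\Delta(s+1,x_1)\le\mu_d/2 .
\end{equation}
By Lemma~\ref{lem:xi}, $\xi_k(s)\ge x_1>s$ and $s$ is not deficient. So \eqref{eq:nomove} holds with $\xi_k(s)$ in place of $x_1$. If it fails for $x_1$, then $\xi_k(s)>x_1$. The worst link $b\ge2$ used by $\C$ then satisfies
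\[
\lambda\le\mu_b/n_b\le\mu_{k-x_1+1}\le\mu_1\Delta(x_1+1,s)\le\lambda .
\]
So equality holds throughout, $y_b=0$, and $\xi_k(s)=x_1+1$ by D1. Moving the member on $b$ to link 1 gives a BR satisfying \eqref{eq:nomove}. It still satisfies \eqref{eq:stay}, because before the move $\mu_1/(n_1+1)\ge\mu_1\Delta(s+1,x_1)>\mu_d/2$. The bound $\mu_1/n_1\ge2\lambda$ holds for it as before.

\textit{Step 3:} A singleton on link 1 earns at least $\max\{2\lambda,\mu_{d+1}/2\}$. It would earn $\mu_b/3\le2\lambda$ on a link $2\le b\le d$, and at most $\max\{\lambda,\mu_{d+1}/2\}$ on a link $b>d$. So it does not deviate. If $d=1$, make all outsiders singletons.

If $d\ge2$, let $\tau=\mu_d/2>\lambda$, and let $z\ge0$ be least with $\mu_1\Delta(z+1,n_1-z)\le\tau$. By \eqref{eq:nomove}, $z\le s\le n_1/2$. So $z$ is a $\tau$-reply to $n_1-z$, by \eqref{eq:overlap}. Form one coalition from $z$ outsiders on link 1 and all those on links $2,\dots,d$. On the latter links its last marginals are at least $\tau$, and its next marginals are $\mu_b/6\le\tau$. Its marginals on links $b>d$ are at most $\tau$. So it plays a BR. Make the remaining outsiders singletons. \eop

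\subsection{Regularity under A.1}

\begin{lemma}\label{lem:reg}
Assume A.1. There is an integer $s_0\ge0$ such that:\\
i) if $j\le s_0$, every NE has $y=je_1$, and $V_k(je_1)=w_k$;\\
ii) if $j>s_0$, then $y^*$ is regular, and so is $y$ for every NE $(x,y)$.
\end{lemma}

\noindent\textbf{Proof:} Let $L=\#\{a\ge2:\mu_a\ge\lambda^*\}\ge1$. Let $s_0$ be the least $s\ge0$ with $X(s)+s+L+1\ge N$; then $s_0\le N-2$. By D3, $X(s)+s$ is non-decreasing. We use four observations.

(a) If $y_2\ge1$ and $y_1\ge s_0$, then $Z(y)\ge N$, so $y$ is regular.

(b) An irregular $y$ has a price below $\lambda^*$. Indeed, the rewards are distinct, so the number $Z(y)-j<k$ counts every marginal that is at least $\lambda^*$, except possibly the second one on link 2.

(c) Let $s<s_0$ and $X(s)>s$. If $|y|=s+1$ and $y_1\le s$, then $y$ is irregular. Indeed $X(y_1)\le X(s)$ by D2, so $Z(y)\le X(s)+s+1+L<N$.

(d) Let $x,x'$ be BRs to $y,y'$ with prices $\lambda,\lambda'$, possibly for different $k$. Suppose $n_2\ge3$, $y'$ is supported on link 1, and $n_1'\le n_1$. Then $\lambda'<\lambda$. Indeed, both loads total $N$ and $n_a'\le1$ for $a\ge2$. So two links are empty under $n$ and used by $x'$, and their distinct rewards lie in $[\lambda',\lambda]$.

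\smallskip
\textit{Step 1:} Call an NE $(x,y)$, for any $k$, \textit{bad} if $y$ is irregular and $y_1<|y|$. Take a bad NE and a price $\lambda<\lambda^*$.

Suppose $y_2=0$. By \eqref{eq:E}, an outsider on a link $b\ge3$ earns at least $\mu_2/2$. It is therefore alone, and $\C$ has the unused marginal $\mu_b/2\ge\mu_2/4>\lambda$, which is impossible. Thus $y_2\ge1$, and $\lambda<\mu_2/6$ forces $n_2\ge3$. Since $n_1\ge1$, D4 and \eqref{eq:E} give
\begin{equation}\label{eq:bad}
\frac{\mu_1}{n_1+1}\le\frac{\mu_2}3+\lambda<\frac{\mu_2}2 .
\end{equation}
So $n_1\ge2$, hence $y_1\ge1$, and hence $n_1\ge3$. By (a), $y_1<s_0$.

\textit{Step 2:} Let $s^*$ be the least $y_1$ over all bad NEs, or $s_0$ if there are none. We show by induction on $1\le j\le s^*$ that every NE with $j$ outsiders has $y=je_1$, and that $X(j)>j$. Note that $X(0)=1$.

By (c) with $s=j-1$, an NE with $y\ne je_1$ would be bad with $y_1<s^*$. In particular, an NE of $[N-j,j]$ has the form $(x,je_1)$. Moving an outsider to link 2 does not pay, so
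\begin{equation}\label{eq:two}
\mu_1\Delta(j,x_1)\ge\mu_2/2 .
\end{equation}
By D2, $\mu_1/(4j-2)\ge\mu_2/2$; for $j=1$ this is trivial. Therefore $\mu_1/(4j+2)\ge\lambda^*$, i.e., $X(j)>j$.

\textit{Step 3:} There is no bad NE. Otherwise take one, $(x,y)$, with $y_1=s:=s^*$ and a price $\lambda<\lambda^*$. Then $x_1\ge X(s)>s\ge1$. Let $(x',y')$ be an NE with $s+1$ singleton outsiders.

Suppose $y'=(s+1)e_1$, with price $\lambda'$. Then $\mu_1/n_1'\ge\mu_2/2$, so $n_1'\le n_1$ by \eqref{eq:bad}. By (d), $\lambda'<\lambda$. But $x_1'<x_1$, and D2 gives
\[
\lambda'\ge\mu_1\Delta(x_1,s+1)\ge\mu_1\Delta(x_1,s)\ge\lambda,
\]
a contradiction.

Otherwise $(x',y')$ is bad by (c), and $y_1'=s$ by minimality. Let $\lambda'$ be a price of $y'$. A singleton on link 2 does not move to link 1, so $\mu_1/(n_1'+1)\le\mu_2/3$. Step 2 provides an NE $(x^\circ,se_1)$, with a price $\lambda^\circ$ and $\mu_1/n_1^\circ\ge\mu_2/2$. Since $n_1'\ge3$,
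\[
3n_1^\circ\le2(n_1'+1)<3n_1' .
\]
By (d), $\lambda^\circ<\lambda'$. But $x_1^\circ<x_1'$ gives $\lambda'\le\mu_1\Delta(x_1',s)\le\lambda^\circ$, a contradiction. Thus Step 2 holds for all $j\le s_0$.

\textit{Step 4: part (i).} Let $j\le s_0$, and let $(x,je_1)$ be an NE of $[k,j]$. If $x_1=0$, then $X(j)\ge1$ makes the price at least $\lambda^*$, so $k\le L$. This contradicts $j-1<s_0$. Hence $x_1\ge1$.

The sum $U(x,y)+U(y,x)$ is the total reward of the used links, so $y=je_1$ minimizes it. Since $je_1$ also maximizes $U(y,x)$, it minimizes $U(x,y)$. Thus $V_k(y)\ge U(x,y)\ge V_k(je_1)$ for all $y$, which proves (i).

\textit{Step 5: part (ii).} Let $j>s_0$. We have $X(s_0+1)\ge X(s_0)$. For $s_0=0$ this is clear, and otherwise it follows from $X(s_0)>s_0$ and D2. Hence $Z(je_1)\ge X(s_0)+s_0+1+L\ge N$, so $je_1$ is regular. With Step 3, this covers all NEs.

Suppose $y^*$ is irregular, with price $\lambda<\lambda^*$ and BR $x$. Then $y^*\ne je_1$, so $y_2^*\ge1$ by \eqref{eq:O} and Lemma~\ref{lem:harm}(iv). By (a), $s:=y_1^*<s_0$. Thus $x_1\ge X(s)>s$ and $h_1(s+1)\ge\lambda$. By \eqref{eq:O} and Lemma~\ref{lem:harm}(ii), $\C$ uses every link that carries an outsider. Lemma~\ref{lem:xi}(ii) gives $\xi:=\xi_k(s)\ge x_1>s$.

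Let $(x',(s+1)e_1)$ be an NE of $[N-s-1,s+1]$, with price $\lambda'$. Note that $N-s-1\ge k+1$. If $x_1'<\xi$, then $x'$ uses at least $k-\xi+2$ of the links $a\ge2$, and
\[
\lambda'\le\mu_{k-\xi+3}<\mu_1\Delta(\xi,s)\le\mu_1\Delta(\xi,s+1)\le\lambda' .
\]
So $x_1'\ge\xi$. By D2 and \eqref{eq:two},
\[
\mu_1\Delta(s+1,\xi)\ge\mu_1\Delta(s+1,x_1')\ge\frac{\mu_2}2>\frac{\mu_{j-s+1}}2 .
\]
Thus $s$ is deficient, contradicting $s\ge s_k$ and Lemma~\ref{lem:xi}(i). \eop

\subsection{Proofs of the theorems}

\pf{Proof of Theorem \ref{thm:worth}:} The cost only subtracts $(k-1)\beta$, and GC earns $S$ by using every link. So let $\beta=0$ and $k<N$. Under A.1, combine Lemmas~\ref{lem:low}--\ref{lem:reg}.

Under A.2, each of the links $1,\dots,N-1$ contributes at least 1 to $Z(y)$. If $y=y^*$, or if $(x,y)$ is an NE, then some link with $\mu_a\ge\mu_1/2$ carries an outsider; when $y_1=0$ this follows from \eqref{eq:E}. That link contributes at least 2. So $Z(y)\ge N$, and Lemmas~\ref{lem:low} and~\ref{lem:up} apply. \eop

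\pf{Proof of Theorem \ref{thm:beta}:} Let $\K$ be the set of vectors $\psi$ with $\psi(\C)\ge w_{|\C|}-(|\C|-1)\beta$ for all coalitions $\C$. Such vectors are positive, as $w_1>0$. The coalitions of $\P$ satisfy their own inequalities automatically. So a P-NE pair is stable exactly when some division of its utilities lies in $\K$.

The set $\K$ is convex and invariant under permutations. Hence, as in \cite[Lemma 1]{SK}, we may average within each coalition. This proves (i). For GC, the $k$-th inequality reads
\[
\frac kN\big(S-(N-1)\beta\big)\ge w_k-(k-1)\beta,
\]
i.e., $(N-k)\beta\le kS-Nw_k$. This proves (ii). \eop

\pf{Proof of Theorem \ref{thm:zero}:} \textbf{Part (i):} GC fails to block exactly when every link has one user. Such a profile is an NE exactly when $\mu_a\ge\mu_b/2$ for all links $a,b$ held by different coalitions.

This condition holds if one coalition, which we call the \textit{host}, holds all the links outside $\W$. Conversely, suppose that the condition holds. If $\mu_1\le2\mu_N$, then $\W$ contains every link and any coalition is a host. Otherwise links 1 and $N$ belong to the same coalition, and every link held by another coalition lies in $\W$. This proves (i).

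\textbf{Parts (ii) and (iii):} By (i), we may assume $N>l\ge N-|\W|$. Then $\W\ne\emptyset$, so $\mu_1\le4\mu_N$, and $[N-1,1]$ has an NE by (i). Thus A.2 holds. Also $\xi_k\equiv1$, so $s_k=1$ and the constraint in \eqref{eq:w} is inactive. Consequently
\begin{equation}\label{eq:ub}
w_k\le\Phi(y,\lambda)\quad\mbox{whenever }|y|\le N-k .
\end{equation}

For $\max\{1,N-|\W|\}\le m\le N$, define $\psi^m$ as follows. Give the $N-m$ best links of $\W$ to $N-m$ players, called \textit{guests}, each of whom receives the reward of its link. The other $m$ players hold the remaining links, called host links, and each receives $\alpha:=\alpha_m$.

\textit{Claim: $\psi^m\in\K$ if and only if \eqref{eq:alpha} holds with $m$ in place of $l$. Both hold if $\alpha\le2\mu_N$.}

If $\psi^m\in\K$, the inequality for the complement of $i$ host members is \eqref{eq:alpha}. Conversely, assume \eqref{eq:alpha} and $\alpha>2\mu_N$. The $k$ poorest players then either include all the guests or are all guests. In the first case \eqref{eq:alpha} applies. In the second, by the proof of (i), they earn their present total in an NE of $[k,N-k]$, so this total is at least $w_k$.

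It remains to show that $\psi^m\in\K$ when $\alpha\le2\mu_N$. Fix $\C$ of size $k<N$. Its complement consists of $i$ host members and the guests on a set $A$ of links. Let $A'$ be the links of the guests in $\C$. Set $y_a=1$ on $A$ and $y_a=0$ on $A'$. For host links let $q_a=\lceil\mu_a/\alpha\rceil-1$. By \eqref{eq:ub}, it suffices to complete $y$ and choose $\lambda$ so that $\Phi(y,\lambda)\le\psi^m(\C)$. Lemma~\ref{lem:harm}(v) applies in each of the three cases below.

a) Suppose $\sum q_a\ge i$. Choose $y_a\le q_a$ on the host links with sum $i$, and take $\lambda=\mu_N$. Then
\[
S-\Phi(y,\lambda)=\sum_a\big[\mu_a+(y_a-1)\lambda-g_a(y_a)\big].
\]
The summand is $0$ if $y_a=0$, and $\mu_a$ if $a\in A$. On a host link with $y_a=q\ge1$ we have $\mu_a>q\alpha$. Since $\lambda\ge\alpha/2$, the summand there is
\[
\min\Big\{\mu_a+(q-1)\lambda,\ q\lambda+\frac{q\mu_a}{q+1}\Big\}\ge q\alpha .
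\]
Thus $\Phi(y,\lambda)\le S-\sum_{a\in A}\mu_a-i\alpha=\psi^m(\C)$.

b) Suppose $\sum q_a<i$ and $\alpha\le\mu_1/2$. Take $y_a=q_a$ on the host links and $\lambda=\alpha\ge\mu_N$. Then
\[
\Phi(y,\lambda)=k\alpha+\sum_{a\in A'}(\mu_a-\alpha)=\psi^m(\C).
\]

c) Suppose $\sum q_a<i$ and $\alpha>\mu_1/2$. Put one outsider on each of the $i$ best host links; these include all host links with $\mu_a>\alpha$. With $\lambda=\mu_1/2$,
\[
\Phi(y,\lambda)=\sum_{a:y_a=0}\max\{\mu_a,\lambda\}\le\sum_{a\in A'}\mu_a+(m-i)\alpha,
\]
which equals $\psi^m(\C)$. This proves the Claim.

If $\psi^m\in\K$, then every partition with a coalition of size $m$ is stable: make that coalition the host and pay $\psi^m$. This gives the sufficiency in (ii).

Conversely, let $\P$ be stable, and let $m\le l$ be the size of a host in a stable P-NE pair. The fair payoff of each host member is at least $\alpha_m$, and the fair payoffs lie in $\K$. So \eqref{eq:alpha} holds for $m$, and $\psi^m\in\K$. The vector $\psi^{m+1}$ arises from $\psi^m$ by averaging over the host members and the poorest guest, so it also lies in $\K$. By induction, $\psi^{m'}\in\K$ for all $m\le m'\le N$. This gives the necessity in (ii), and also (iii). \eop

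\end{document}
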